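# A Half Law for False Selections in Bilevel Hyperparameter Optimization with Sparse Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which features are selected when one $\ell_1$ weight per feature is learned by minimizing a validation loss. Sign-consistent selection of biactive coordinates was recently proposed as a remedy for gradient starvation in this problem, and we ask what remains of support recovery once no coordinate is starved. Our key observation is that stationarity makes the training residual orthogonal to the adjoint residual. For the weighted Lasso, a Gaussian noise feature therefore passes the sign-consistency test with probability exactly $1/2$. We then prove that *every* starvation-free point selects $(1/2+o(1))d$ of the $d$ noise features, provided these are much more numerous than the other features and much less numerous than the samples. No model is assumed for the responses or the other features. We also give explicit finite-sample bounds and treat the elastic net. In the overparameterized design on which the remedy was tested, the support $F_1$ score of every starvation-free point is asymptotically at most $3/4$.

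**Keywords:** Bilevel Optimization, Weighted Lasso, Gradient Starvation, Support Recovery

**MSC Classification:** 90C26, 90C46, 62J07, 60D05

## 1 Introduction

We consider training data $(A,b)\in\mathbb R^{n\times p}\times\mathbb R^n$, validation data $(V,c)\in\mathbb R^{m\times p}\times\mathbb R^m$, and the losses

$$F(y)=\tfrac12\|b-Ay\|^2+\tfrac\alpha2\|y\|^2,\qquad L(y)=\tfrac12\|c-Vy\|^2,$$

where $\alpha\ge0$ is fixed. Feature-wise weights are learned through the bilevel problem

$$\min_{\lambda\in\mathbb R^p_+}\ \Phi(\lambda):=L(S(\lambda)),\qquad S(\lambda):=\arg\min_y\Big\{F(y)+\sum_{i=1}^p\lambda_i|y_i|\Big\}.\tag{1}$$

The case $\alpha=0$ is the weighted Lasso. The case $\alpha=1$ is, after rescaling, the regression model of Pérez-Aros, Vilches and Villacís [1]. They parametrize positive weights exponentially, whereas we allow zero weights so that minimizers exist.

Support-restricted implicit differentiation [2] assigns a zero hypergradient to every feature whose coefficient vanishes. In [1] this is called *gradient starvation*. The remedy proposed there acts on *biactive* coordinates, where the coefficient is zero and the weight lies at its activation threshold. Such a coordinate is retained when its adjoint variable has the right sign.

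Any zero coordinate can be made biactive, without changing the fitted model, by lowering its weight to the threshold. The experiments of [1] apply this calibration to features known to be relevant, and support recovery improves. A user who does not know the support would have to apply it to all features. This leads to our question:

*Which features are selected when no coordinate is left starved?*

The answer is that half of the noise is selected. Suppose that $d$ features are independent Gaussian noise, while the other $s=p-d$ features and the responses are arbitrary, subject to a rank condition. For $\alpha=0$ we show that, with probability at least $1-7\exp(-t)$, every starvation-free point satisfies

$$\left|\frac{\#\{\text{selected noise features}\}}{d}-\frac12\right|\le C\left[\Big(\frac{d}{\min\{n,m\}}\Big)^{1/3}+\Big(\frac{s+t}{d}\Big)^{1/2}\right].$$

This covers all global solutions of (1) and all local minimizers of $L$ on the range of $S$. Neither more data nor a stronger signal reduces the fraction.

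### 1.1 On variable selection by validation

For a single penalty, tuning for prediction is known to be inconsistent for selection [3, 4]. Lyu, Tai, Kolar and Aragam [5] bound the probability of exact recovery under oracle tuning in Gaussian models. Their finite-sample bound grows exponentially with the sparsity and decays polynomially in $p$. The failure is nevertheless mild: under suitable conditions, the support of the cross-validated Lasso exceeds the true one by at most logarithmic factors [6]. For many penalties, the oracle inequalities of [7] control prediction error but not the support.

The closest prior work concerns the geometry of feature-wise tuning. Chamberlain and Leamer [8] described the attainable ridge estimates by sign conditions. Červinka [9] extended this description to general separable penalties, including (1). He also bounded the number of local minimizers on a given support and observed that the validation data can be overfitted. These results do not determine how many irrelevant features are selected.

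The constant $1/2$ is easy to explain when both designs are orthogonal. The attainable set is then a box, and a feature is selected when its training and validation estimates have the same sign. Related symmetry laws are classical for random convex cones and cubes [10, 11]. In general, however, the attainable set is nonconvex and depends on the noise features themselves. We are not aware of an earlier law for false selections in this setting. The paper is organized as follows.

- Section 2 collects the probabilistic tools.
- Section 3 defines starvation-free points and proves the orthogonality identity.
- Section 4 contains the main results: the exact law of the sign-consistency test (Theorem 4), the half law (Theorem 5), and bounds for arbitrary dimensions (Theorems 7 and 8). For the weighted Lasso with $n,m>p$, the probability that some global solution avoids all noise features is at most $2^{-d}$.
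- Section 5 treats the overparameterized design of [1] and shows that adding a margin to the test controls false selections.

## 2 Preliminaries from Probability

We write $A_I$ for the columns of $A$ indexed by $I$, $\mathbf 1_i$ for the $i$-th unit vector, and $\angle(u,u')\in[0,\pi]$ for the angle between nonzero vectors. The letter $C$ denotes absolute constants that may change from line to line. The events below are projections of Borel sets, hence measurable in the completed probability space.

For a standard Gaussian vector $x$, rotational invariance gives

$$\mathbb P\big(\langle x,u\rangle\langle x,u'\rangle>0\big)=1-\angle(u,u')/\pi.\tag{2}$$

**Lemma 1** *Let $M$ be a $k\times l$ matrix with independent standard Gaussian entries, let $t\ge1$, and set $\delta=\sqrt{(l+t)/k}$.*

*(i) With probability at least $1-2\exp(-t)$, we have $\|k^{-1}M^\top M-\mathrm{Id}\|\le C\max\{\delta,\delta^2\}$.*

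*(ii) With probability at least $1-\exp(-t)$, the following holds simultaneously for all intersections $K\subset\mathbb R^l$ of two open or closed half-spaces: the fraction of rows of $M$ in $K$ differs from its expectation by at most $C\delta$.*

*(iii) If $k\ge l\ge2$ and $\tau>0$, then*
$$\mathbb P\big(\sigma_{\min}(M)\le\tau\sqrt k\big)\le\Big(\frac{3\tau k}{k-l+1}\Big)^{k-l+1}.$$

Item (i) is [12, Theorem 4.6.1]. It also holds for independent, centered, isotropic sub-Gaussian rows, with $C$ depending on the sub-Gaussian norm. Item (ii) follows from [12, Theorem 8.3.23] and the bounded differences inequality, because the sets $K$ form a class of VC dimension $O(l)$. It holds for any i.i.d. rows. Item (iii) follows from [13, Lemma 4.1].

## 3 Starvation-free points of the bilevel problem

This section is deterministic and uses one assumption.

**Assumption 1** The matrix $H:=A^\top A+\alpha\,\mathrm{Id}$ is positive definite.

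By strong convexity, $S$ is single-valued and continuous on $\mathbb R^p_+$. For $y\in\mathbb R^p$ with support $I$, set

$$r=b-Ay,\qquad e=c-Vy,\qquad g=-\nabla F(y)=A^\top r-\alpha y.$$

Define the adjoint $q$ and the reduced validation gradient $\mu$ by

$$H_{II}\,q_I=V_I^\top e,\qquad q_j=0\ \ (j\notin I),\qquad \mu=V^\top e-Hq.\tag{3}$$

In particular, $\mu_I=0$. Up to a positive factor, $q$ is the support-reduced adjoint of [1, 2], and $\operatorname{sign}(y_i)q_i$ is the corresponding hypergradient with respect to $\lambda_i$.

### 3.1 Calibration and sign consistency

The lower-level optimality conditions state that $y=S(\lambda)$ if and only if $g_i=\lambda_i\operatorname{sign}(y_i)$ for $i\in I$ and $|g_j|\le\lambda_j$ for $j\notin I$. Hence, as in [8, 9], the range of $S$ is

$$\mathcal M=\{y\in\mathbb R^p\mid y_ig_i\ge0\text{ for all }i\}.$$

The smallest weight vector producing $y\in\mathcal M$ is $|g|=(|g_i|)_i$. At this *calibrated* weight, every zero coordinate is biactive.

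Summing the inequalities $y_ig_i\ge0$ gives $\langle y,Hy\rangle\le\langle b,Ay\rangle$. Thus $\mathcal M$ is compact, and

$$\|Ay\|\le\|b\|,\qquad\|r\|\le\|b\|\qquad\text{for all }y\in\mathcal M.\tag{4}$$

We call the minimizers of $L$ on $\mathcal M$ *global solutions*. They are the points $S(\lambda)$ with $\lambda$ optimal in (1).

**Definition 1** (Starvation-free point) A point $y\in\mathcal M$ is *support-stationary* if

$$y_iq_i\ge0\quad\text{and}\quad g_iq_i=0\qquad\text{for all }i.\tag{5}$$

A coordinate $j\notin I$ is *starved* if $g_j\mu_j>0$. A support-stationary point with no starved coordinate is *starvation-free*.

Condition (5) is the first-order condition on $\mathbb R^p_+$ for the support-restricted hypergradient. The next result justifies the rest of the definition.

**Proposition 2** *Let Assumption 1 hold and let $y\in\mathcal M$.*

*(i) Let $j\notin I$ and $J=I\cup\{j\}$, and let $\tilde q$ solve $H_{JJ}\tilde q=V_J^\top e$. Then $j$ is starved if and only if $\operatorname{sign}(g_j)\tilde q_j>0$. This is the sign-consistency condition of [1] when $j$ alone is made biactive.*

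*(ii) The point $y$ is a local minimizer of $L$ on $\mathcal M$ if and only if $|g|$ is a local minimizer of $\Phi$. In that case, $y$ is starvation-free.*

*(iii) Conversely, a starvation-free point with $g_j\ne0$ for all $j\notin I$ is a local minimizer of $L$ on $\mathcal M$.*

*Proof* By (3), $H_{JJ}(\tilde q-q_J)=\mu_j\mathbf 1_j$. Hence $\tilde q_j=(H_{JJ}^{-1})_{jj}\,\mu_j$, which proves (i).

The equivalence in (ii) holds because $S$ is continuous and $y\mapsto|g|$ is a continuous right inverse of $S$. Now let $y$ be a local minimizer. For $J\supseteq I$ and $i\in J$, consider $y(t)=y+tH_{JJ}^{-1}\mathbf 1_i$, extended by zero outside $J$. Along this line $g_J$ changes by $-t\mathbf 1_i$, and the derivative of $L$ at $t=0$ is $-(H_{JJ}^{-1}V_J^\top e)_i$.

First take $J=I$. Then $y(t)\in\mathcal M$ for small $t$ with $ty_i\le0$, and for all small $t$ if $g_i\ne0$. This gives (5). Next take $J=I\cup\{j\}$ and $i=j$, where $j\notin I$ and $g_j\ne0$. Then $y(t)\in\mathcal M$ for small $t$ with $tg_j\ge0$, so $g_j\tilde q_j\le0$. By (i), no coordinate is starved.

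For (iii), let $y'\in\mathbb R^p$ and $g'=-\nabla F(y')$. We have $\nabla L(y)=-\mu-Hq$ and $H(y'-y)=g-g'$. At any support-stationary point, $\langle\mu,y\rangle=\langle q,g\rangle=0$, and therefore

$$\langle\nabla L(y),y'-y\rangle=\langle q,g'\rangle-\langle\mu,y'\rangle.\tag{6}$$

Suppose that $y'\in\mathcal M$ is close to $y$. For $i\in I$ we have $y_ig_i'\ge0$, so $q_ig_i'\ge0$. For $j\notin I$ we have $y_j'g_j\ge0$, so $\mu_jy_j'\le0$. Thus (6) is nonnegative, and convexity gives $L(y')\ge L(y)$. □

**Remark 1** Uncalibrated local minimizers of $\Phi$ can exclude any prescribed set of features. Let $a_j$ be the $j$-th column of $A$. If $\lambda_j>\|a_j\|\|b\|$, then (4) shows that coordinate $j$ is zero and not biactive, whatever the other weights are. Fixing such weights on a set of coordinates and minimizing over the remaining weights yields a local minimizer of $\Phi$. Its sparsity is imposed by the initialization.

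### 3.2 An orthogonality identity

Let $x_j=(a_j,v_j)\in\mathbb R^{n+m}$ stack the $j$-th columns of $A$ and $V$. Define the *training residual* and the *adjoint residual* by

$$R=(r,\,0),\qquad W=(-Aq,\,e).$$

Then

$$g_j=\langle x_j,R\rangle,\qquad\mu_j=\langle x_j,W\rangle\qquad\text{for all }j\notin I.\tag{7}$$

We call $y$ *regular* if $r\ne0$ and $e\ne0$, or equivalently if $R\ne0$ and $W\ne0$. Its *admission rate* is then

$$\vartheta(y):=1-\angle(R,W)/\pi.$$

**Lemma 3** *Under Assumption 1, every regular support-stationary point satisfies $\langle R,W\rangle=-\alpha\langle y,q\rangle\le0$. In particular, $\vartheta(y)=1/2$ if $\alpha=0$ or $y=0$. If $A_I$ has full column rank, then*

$$0\le\frac12-\vartheta(y)\le\frac{\alpha\|b\|}{2\,\sigma_{\min}(A_I)^2\,\|r\|}.\tag{8}$$

*Proof* By (5),

$$\langle R,W\rangle=-\langle A^\top r,q\rangle=-\langle g+\alpha y,q\rangle=-\alpha\langle y,q\rangle\le0.$$

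Set $\chi=\alpha\langle y,q\rangle/(\|R\|\|W\|)$. Then $\frac12-\vartheta(y)=\frac1\pi\arcsin\chi\le\chi/2$. Finally, $\sigma_{\min}(A_I)\|y\|\le\|b\|$ by (4), and $\sigma_{\min}(A_I)\|q\|\le\|Aq\|\le\|W\|$. These inequalities give (8). □

## 4 On the selection of noise features

**Assumption 2** The features are partitioned into sets $G$ and $N$, with $|G|=s$ and $|N|=d\ge1$. The matrices $[A_G,b]$ and $[V_G,c]$ are deterministic and have rank $s+1$. The entries of $A_N$ and $V_N$ are independent standard Gaussian variables. Either $\alpha>0$ or $n\ge p$.

Random responses and random features in $G$ are covered by conditioning, provided they are independent of the noise features. We write

$$\nu=\min\{n,m\},\qquad\mathrm{FP}(y)=\#\{j\in N\mid y_j\ne0\}.$$

Almost surely, Assumption 1 holds, and $[A_I,b]$ and $[V_I,c]$ have full column rank whenever $|I|<\nu$. In particular, points with fewer than $\nu$ nonzero entries are regular.

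### 4.1 The law of the sign-consistency test

Membership in $\mathcal M$, support-stationarity, and the vectors $R$ and $W$ depend only on $y$, the responses, and the columns in the support of $y$. The remaining columns can therefore be treated as fresh.

**Theorem 4** *Let Assumption 2 hold, let $Z\subset N$, and condition on the columns outside $Z$. Let $y$ be a regular support-stationary point with $y_Z=0$, chosen as a function of those columns. Then the coordinates $j\in Z$ are starved independently, each with probability $\vartheta(y)$.*

*If $\alpha=0$, the $2|Z|$ variables $g_j/\|R\|$ and $\mu_j/\|W\|$, $j\in Z$, are independent standard Gaussian. Thus each $j\in Z$ passes the sign-consistency test with probability exactly $1/2$, independently of its activation threshold $|g_j|$.*

*Proof* The vectors $R$ and $W$ are fixed by the conditioning, so the first claim follows from (2) and (7). If $\alpha=0$, they are orthogonal by Lemma 3, which gives the second claim. □

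Restricting the test to coordinates within a biactive detection band therefore does not improve its specificity.

**Remark 2** Correlation with selected features does not change the probability. Let $\alpha=0$, and suppose that $x_j$ is a fixed linear combination of the columns $x_i$, $i\in I$, plus an independent isotropic Gaussian vector. Since $\langle x_i,W\rangle=\mu_i=0$ for $i\in I$, the variable $\mu_j$ is still centered Gaussian and independent of $g_j$. Hence $j$ again passes with probability $1/2$.

### 4.2 The half law

Theorem 4 concerns a point chosen without looking at the tested features. A starvation-free point depends on all features and need not be unique. Our main result holds for all such points simultaneously.

**Theorem 5** *There are absolute constants $\kappa,C>0$ with the following property. Let Assumption 2 hold, let $t\ge1$, and suppose that $s+t\le d\le\kappa\nu$. With probability at least $1-7\exp(-t)$, every starvation-free point $y$ is regular and satisfies*

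$$\left|\frac{\mathrm{FP}(y)}{d}-\vartheta(y)\right|\le C\left[\Big(\frac d\nu\Big)^{1/3}+\Big(\frac{s+t}{d}\Big)^{1/2}\right].\tag{9}$$

*Here $\vartheta(y)=1/2$ if $\alpha=0$, and $\vartheta(y)$ satisfies (8) otherwise.*

*Proof* Set $\epsilon=\sqrt{d/\nu}$ and $\delta=\sqrt{(s+t)/d}$. Let $X$ be the matrix with columns $x_j$, $j\in N$, and consider the deterministic subspace

$$\mathcal E=\operatorname{range}[A_G,b]\times\operatorname{range}[V_G,c]\subset\mathbb R^{n+m},$$

of dimension $2s+2$. Let the columns of $Q$ form an orthonormal basis of $\mathcal E$. Apply Lemma 1(i) to $A_N$, $V_N$ and $X^\top Q$, and Lemma 1(ii) to $X^\top Q$. With probability at least $1-7\exp(-t)$:

- (a) $\|A_N^\top A_N-n\,\mathrm{Id}\|\le C\epsilon n$ and $\|V_N^\top V_N-m\,\mathrm{Id}\|\le C\epsilon m$.
- (b) $\|X^\top u\|\le C\sqrt d\,\|u\|$ for all $u\in\mathcal E$.
- (c) For every intersection $K$ of two half-spaces with normals in $\mathcal E$, the fraction of indices $j\in N$ with $x_j\in K$ is within $C\delta$ of the Gaussian measure of $K$.

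We work on this event and fix any starvation-free point $y$.

*Step 1 (Selection as a sign agreement).* Define

$$\tilde\xi=g_N+(n+\alpha)y_N,\qquad\tilde\zeta=\mu_N+m\,y_N+(n+\alpha)q_N.$$

If $y_j\ne0$, then $\mu_j=0$, $y_jg_j\ge0$ and $y_jq_j\ge0$. Both $\tilde\xi_j$ and $\tilde\zeta_j$ therefore have the sign of $y_j$. If $y_j=0$, then $q_j=0$ and $\tilde\xi_j\tilde\zeta_j=g_j\mu_j\le0$. Hence

$$y_j\ne0\iff\tilde\xi_j\tilde\zeta_j>0\qquad(j\in N).\tag{10}$$

The same sign relations rule out cancellation, so

$$n\|y_N\|\le\|\tilde\xi\|,\qquad m\|y_N\|\le\|\tilde\zeta\|,\qquad n\|q_N\|\le\|\tilde\zeta\|.\tag{11}$$

*Step 2 (Reduction to $\mathcal E$).* Set

$$R_0=(b-A_Gy_G,\ 0),\qquad W_0=(-A_Gq_G,\ c-V_Gy_G).$$

These vectors belong to $\mathcal E$ and are nonzero by the rank condition. Let $\xi=X^\top R_0$ and $\zeta=X^\top W_0$. Expanding the definitions of $g$ and $\mu$ gives

$$\begin{aligned}\xi-\tilde\xi&=(A_N^\top A_N-n\,\mathrm{Id})\,y_N,\\ \zeta-\tilde\zeta&=(V_N^\top V_N-m\,\mathrm{Id})\,y_N+(A_N^\top A_N-n\,\mathrm{Id})\,q_N.\end{aligned}$$

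By (a) and (11), $\|\xi-\tilde\xi\|\le C\epsilon\|\tilde\xi\|$ and $\|\zeta-\tilde\zeta\|\le C\epsilon\|\tilde\zeta\|$. If $\kappa$ is small enough, these inequalities and (b) yield

$$\|\tilde\xi\|\le2\|\xi\|\le C\sqrt d\,\|R_0\|,\qquad\|\tilde\zeta\|\le2\|\zeta\|\le C\sqrt d\,\|W_0\|.\tag{12}$$

Consequently,

$$\|\xi-\tilde\xi\|\le C\epsilon\sqrt d\,\|R_0\|,\qquad\|\zeta-\tilde\zeta\|\le C\epsilon\sqrt d\,\|W_0\|.\tag{13}$$

*Step 3 (Stability of the angle).* By (a), $\|A_N\|\le C\sqrt n$ and $\|V_N\|\le C\sqrt m$. Using (11) and (12), we obtain

$$\begin{aligned}\|R-R_0\|&=\|A_Ny_N\|\le C\epsilon\|R_0\|,\\ \|W-W_0\|&\le\|A_Nq_N\|+\|V_Ny_N\|\le C\epsilon\|W_0\|.\end{aligned}$$

For small $\kappa$, it follows that $y$ is regular and that $|\angle(R,W)-\angle(R_0,W_0)|\le C\epsilon$.

*Step 4 (Counting).* The set $\{x\mid\langle x,R_0\rangle\langle x,W_0\rangle>0\}$ is a disjoint union of two sets covered by (c). Since (c) is uniform, it applies even though $R_0$ and $W_0$ depend on $X$. By (2) and Step 3,

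$$\Big|\tfrac1d\,\#\{j\in N\mid\xi_j\zeta_j>0\}-\vartheta(y)\Big|\le C(\epsilon+\delta).\tag{14}$$

It remains to compare signs. Let $\eta>0$. If $\xi_j$ and $\tilde\xi_j$ have different signs, then $|\xi_j|\le\eta\|R_0\|$ or $|\xi_j-\tilde\xi_j|>\eta\|R_0\|$. By (c) applied to a slab, the first case occurs for at most $(\eta+C\delta)d$ indices. By (13), the second occurs for at most $C\epsilon^2d/\eta^2$ indices. The same bounds hold for $\zeta$ and $\tilde\zeta$.

Taking $\eta=\epsilon^{2/3}$ and combining these bounds with (10) and (14) proves (9). □

The law extends to non-Gaussian noise when no observation has large leverage. The proof is given in Appendix A.

**Corollary 6** *Replace the Gaussian entries in Assumption 2 by i.i.d. centered sub-Gaussian entries of unit variance. Let $h$ be the largest diagonal entry of the orthogonal projector onto $\mathcal E$. Then Theorem 5 holds with the additional term $C\sqrt h$ in (9), and with constants depending on the sub-Gaussian norm.*

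### 4.3 Bounds in arbitrary dimensions

We now remove the requirements that $s/d$ and $d/\nu$ be small. For global solutions, a binomial lower-tail bound survives. The proof combines a deletion argument, in the spirit of the sampling lemma of [14], with the Chernoff argument of Panconesi and Srinivasan [15]. Let $D(\cdot\|\cdot)$ denote the relative entropy between Bernoulli laws.

**Theorem 7** *Let Assumption 2 hold, let $0<\vartheta_0\le1/2$, and let $0\le k\le\vartheta_0d$. The probability that some regular global solution satisfies $\vartheta(y)\ge\vartheta_0$ and $\mathrm{FP}(y)\le k$ is at most $\exp\big(-d\,D(k/d\,\|\,\vartheta_0)\big)$.*

*Proof* Call a point *admissible* if it is regular and $\vartheta(y)\ge\vartheta_0$. For $Z\subset N$, let $E_Z$ be the event that some admissible global solution vanishes on $Z$.

Condition on the columns outside $Z$. They determine the set $\mathcal M_Z=\{y\in\mathcal M\mid y_Z=0\}$ and the admissible minimizers of $L$ on it. If there is no such minimizer, then $E_Z$ cannot occur. Otherwise, fix one and call it $\bar y$. It is support-stationary by Proposition 2, applied without the features in $Z$.

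On $E_Z$, the minima of $L$ over $\mathcal M$ and $\mathcal M_Z$ coincide. Thus $\bar y$ is a global solution, and no coordinate in $Z$ is starved at $\bar y$. Theorem 4 gives $\mathbb P(E_Z)\le(1-\vartheta_0)^{|Z|}$.

For $u>0$, let $T$ be the sum of $u^{|Z|}$ over all $Z$ for which $E_Z$ occurs. Then $\mathbb ET\le(1+u(1-\vartheta_0))^d$, while $T\ge(1+u)^{d-k}$ on the event in the statement. By Markov's inequality, that event has probability at most

$$\inf_{u>0}\frac{(1+u(1-\vartheta_0))^d}{(1+u)^{d-k}}=\exp\big(-d\,D(k/d\,\|\,\vartheta_0)\big).\qquad\square$$

For general starvation-free points, we count the candidates on each support.

**Theorem 8** *Let Assumption 2 hold, let $0<\vartheta_0\le1/2$, and fix $I$ with $|I|<\nu$. The probability that some starvation-free point has support $I$ and satisfies $\vartheta(y)\ge\vartheta_0$ is at most $2^{|I|}(1-\vartheta_0)^{|N\setminus I|}$.*

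*Proof* For $U\subset I$, let $y^U$ minimize $L$ on the affine space

$$\{y'\mid\operatorname{supp}y'\subset I,\ \nabla_UF(y')=0\}.$$

This space is nonempty because $H_{II}$ is invertible. The minimizer is almost surely unique because $V_I$ has full column rank, and it depends only on the columns in $I$.

Let $y$ be support-stationary with support $I$, and take $U=\{i\in I\mid g_i=0\}$. By (5), $q$ is supported in $U$. Hence (6) vanishes on the affine space above, and $y=y^U$.

There are thus at most $2^{|I|}$ candidates. Condition on the columns in $I$, and apply Theorem 4 with $Z=N\setminus I$ to each candidate that is support-stationary and has admission rate at least $\vartheta_0$. A union bound finishes the proof. □

**Corollary 9** *Let Assumption 2 hold with $\alpha=0$ and $n,m>p$.*

*(i) The probability that some global solution selects no noise feature is at most $2^{-d}$.*

*(ii) For $0<\epsilon\le1/2$, all global solutions select more than $(1/2-\epsilon)d$ noise features, with probability at least $1-\exp(-2\epsilon^2d)$.*

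*(iii) All starvation-free points select more than $d/6$ noise features, with probability at least $1-3^s2^{-d/61}$.*

*Proof* Almost surely, every support-stationary point is regular and has $\vartheta(y)=1/2$. Items (i) and (ii) follow from Theorem 7 and Pinsker's inequality. For (iii), summing the bound of Theorem 8 over supports gives

$$3^s2^{-d}\sum_{k\le d/6}\binom dk4^k\le3^s\,2^{d\,(h_2(1/6)+1/3-1)},$$

where $h_2$ is the binary entropy. The claim follows from $h_2(1/6)<0.6501$. □

**Remark 3** The procedure in [1, Definition 2] also has an initialization step. When $j$ alone is biactive, this step requires $g_j\langle v_j,e\rangle>0$. In the setting of Theorem 4 with $\alpha=0$, the variable $g_j$ is independent of the pair $(\langle v_j,e\rangle,\mu_j)$. By (2), the full procedure retains $j$ with probability

$$\frac12-\frac1{2\pi}\arctan\frac{\|Aq\|}{\|e\|}>\frac14.$$

Consider the support-stationary points at which this procedure rejects every zero coordinate, tested one at a time. Theorem 8 holds for them with $3/4$ in place of $1-\vartheta_0$. Under the hypotheses of Corollary 9, the same summation shows that they all select more than $d/20$ noise features, with probability at least $1-3^s2^{-d/20}$.

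## 5 Consequences for support recovery

### 5.1 The calibrated degenerate design

Experiments 3 and 4 of [1] use $\lfloor2p/3\rfloor$ samples with a 60/20/20 split. Hence

$$n=\tfrac25p+O(1),\qquad m=\tfrac2{15}p+O(1),\qquad\alpha=1.$$

The rows are independent and the features are standard Gaussian. There are three groups of $\lfloor0.04p\rfloor$ features, called easy, hidden and distractor, and the rest are background noise. Each hidden feature has correlation $\rho$ with its own distractor, and all other correlations vanish.

The response is $b=A\beta^\star+\sigma\varepsilon$ with independent standard Gaussian $\varepsilon$, and $c$ is generated in the same way. The vector $\beta^\star$ has entries $\pm1$ on the $s^\star=2\lfloor0.04p\rfloor$ easy and hidden features and vanishes elsewhere.

**Theorem 10** *Fix $\rho\in[0,1)$ and $\sigma>0$, and let $p\to\infty$ in this design. With probability $1-\exp(-\Omega(p))$, every starvation-free point has at least $m$ nonzero coefficients. Its support $F_1$ score is therefore at most*

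$$\frac{2s^\star}{s^\star+m}=\frac34+o(1).$$

The proof is given in Appendix B.

Theorem 10 is asymptotic and does not contradict the scores near $0.89$ reported in [1, Table 2] for $p\le1000$. In those runs only the hidden features are calibrated. The noise weights start at $10n$ in our normalization, above the typical size $n\sqrt{0.08p}$ of the bound in Remark 1. The theorem shows that, for large $p$, a support-stationary point can have such a score only if some coordinates remain starved.

### 5.2 Sign consistency with a margin

Theorem 4 identifies the null distribution of the test, which suggests adding a margin $\tau$. Starting from $J=\emptyset$, repeat the following steps.

1. Compute a support-stationary point $y$ supported in $J$, by a deterministic rule that reads only the responses and the columns in $J$.
2. Add to $J$ every $j\notin J$ with $\operatorname{sign}(g_j)\mu_j>\tau\|W\|$. Stop if there is none.

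The choice $\tau=0$ is the sign-consistency test. The idea of calibrating a selection rule against Gaussian covariates, without a model for the response, is used for stepwise least squares by Davies and Dümbgen [16].

**Proposition 11** *Let Assumption 2 hold with $\alpha=0$ and $n,m>p$. If $0<\eta<1$ and $\tau=\sqrt{2\log(p^2/\eta)}$, then the probability that a noise feature ever enters $J$ is at most $\eta$.*

*Proof* Run the procedure on the features in $G$ alone. It visits at most $s+1$ deterministic regular points. The full run coincides with this one until a noise feature passes the test. By Theorem 4 and a union bound, this happens with probability at most $(s+1)d\exp(-\tau^2/2)\le\eta$. □

This proposition controls false selections only. Detecting the relevant features requires assumptions on the signal.

## 6 Conclusions and future work

We determined what feature-wise tuning selects once gradient starvation is removed. For the weighted Lasso, the sign-consistency test acts on Gaussian noise as a fair coin. When $s\ll d\ll\min\{n,m\}$, every starvation-free point selects asymptotically half of the noise features. Support recovery must therefore come from an additional ingredient, such as the initialization, a restriction on the weights, or a margin.

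Two questions remain open. When $d$ is proportional to the sample sizes, our lower bounds are $1/2$ for global solutions and $1/6$ for all starvation-free points, and we do not know the sharp constants. Moreover, Lemma 3 uses the quadratic training loss and a single validation split, so logistic regression and cross-validation require a separate analysis.

## Appendix A Proof of Corollary 6

Properties (a) and (b) in the proof of Theorem 5 remain valid by the comments after Lemma 1. So does (c), with the law of $x_j$ in place of the Gaussian measure.

On this event, $A$ has full column rank, so Assumption 1 holds. Indeed, if $A_Gu+A_Nu'=0$, then $(A_Nu',0)\in\mathcal E$, and (a) and (b) give

$$\tfrac n2\|u'\|\le\|A_N^\top A_Nu'\|\le C\sqrt{dn}\,\|u'\|.$$

For small $\kappa$ this forces $u'=0$, and then $u=0$.

It remains to compare the two measures on a set $K$ from (c). Such a set has the form $\{x\mid P^\top x\in K'\}$, where $K'\subset\mathbb R^2$ is convex and $P$ has two orthonormal columns in $\mathcal E$. The rows $P_i$ of $P$ satisfy $\|P_i\|^2\le h$ and $\sum_i\|P_i\|^2=2$.

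We use Bentkus's theorem [17]. If $Y_i$ are independent centered vectors in $\mathbb R^2$ whose sum has identity covariance, then on every convex set the law of the sum differs from the standard Gaussian measure by at most $C\sum_i\mathbb E\|Y_i\|^3$. With $Y_i=(x_j)_iP_i$, this bound is at most $C\sqrt h$. Hence (c) holds with $\delta+\sqrt h$ in place of $\delta$, and Steps 1–4 apply unchanged. □

## Appendix B Proof of Theorem 10

We first bound the admission rate uniformly and then apply Theorem 8.

**Part 1: The admission rate.** The matrix $\Xi=[A,\varepsilon]$ has independent centered Gaussian rows with covariance $\Sigma\succeq(1-\rho)\mathrm{Id}$. For each set $J$ of $m-1$ features, let $\mathcal V_J\subset\mathbb R^{p+1}$ be the span of $(\beta^\star,\sigma)$ and the vectors $\mathbf 1_i$, $i\in J$. This space has dimension $m$. In an orthonormal basis, the restriction of $\Xi\Sigma^{-1/2}$ to $\Sigma^{1/2}\mathcal V_J$ is a standard Gaussian $n\times m$ matrix.

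For large $p$ we have $n-m+1\ge\max\{p/4,n/2\}$. Apply Lemma 1(iii) with $\tau=2^{-8}/6$. The failure probability is at most $2^{-2p}$ for each of at most $2^p$ sets $J$. Thus, with probability at least $1-2^{-p}$,

$$\|\Xi z\|\ge\kappa_1\sqrt n\,\|z\|\quad\text{for all }z\in\bigcup_J\mathcal V_J,\qquad\text{where }\kappa_1=\tau\sqrt{1-\rho}.$$

Every nonzero $y$ with fewer than $m$ nonzero entries then satisfies

$$\sigma_{\min}(A_I)\ge\kappa_1\sqrt n,\qquad\|r\|=\|\Xi(\beta^\star-y,\sigma)\|\ge\kappa_1\sigma\sqrt n.$$

The entries of $b$ are i.i.d. centered Gaussian with variance $O(p)$. By Lemma 1(i), $\|b\|=O(p)$ with probability at least $1-2\exp(-n)$. Lemma 3 now gives $\vartheta(y)\ge\frac12-O(p^{-1/2})$ for all support-stationary points with fewer than $m$ nonzero entries. For large $p$, this is at least $0.49$.

**Part 2: Counting supports.** Let $N$ be the background noise, so that $s=0.12p+O(1)$ and $d=0.88p+O(1)$. For large $p$ we have $s+1\le m=\nu$. Hence Assumption 2 holds almost surely after conditioning on the responses and the columns in $G$.

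By Theorem 8, the probability that some starvation-free point has $|I|<m$ and $\vartheta(y)\ge0.49$ is at most

$$\sum_{|I|<m}2^{|I|}\,0.51^{|N\setminus I|}\le25^m\sum_I\Big(\frac2{25}\Big)^{|I|}0.51^{|N\setminus I|}=25^m\,1.08^s\,0.59^d.$$

Since $\frac2{15}\log25+0.12\log1.08+0.88\log0.59<-0.025$, this probability is exponentially small in $p$. Together with Part 1, this proves that every starvation-free point has $|I|\ge m$.

Finally, the $F_1$ score equals $2|I\cap\operatorname{supp}\beta^\star|/(s^\star+|I|)$, which is at most $2s^\star/(s^\star+m)$. □

## References

[1] Pérez-Aros, P., Vilches, E., Villacís, D.: A variational analysis approach for bilevel hyperparameter optimization with sparse regularization. Preprint

[2] Bertrand, Q., Klopfenstein, Q., Massias, M., Blondel, M., Vaiter, S., Gramfort, A., Salmon, J.: Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. Journal of Machine Learning Research **23**(149), 1–43 (2022)

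[3] Leng, C., Lin, Y., Wahba, G.: A note on the lasso and related procedures in model selection. Statistica Sinica **16**(4), 1273–1284 (2006)

[4] Meinshausen, N., Bühlmann, P.: High-dimensional graphs and variable selection with the Lasso. The Annals of Statistics **34**(3), 1436–1462 (2006)

[5] Lyu, Z., Tai, W.M., Kolar, M., Aragam, B.: Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047

[6] Chetverikov, D., Liao, Z., Chernozhukov, V.: On cross-validated Lasso in high dimensions. The Annals of Statistics **49**(3), 1300–1317 (2021)

[7] Feng, J., Simon, N.: An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297

[8] Chamberlain, G., Leamer, E.E.: Matrix weighted averages and posterior bounds. Journal of the Royal Statistical Society Series B **38**(1), 73–84 (1976)

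[9] Červinka, M.: Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: Optimal value and local minimizers. arXiv:2612.50552

[10] Wendel, J.G.: A problem in geometric probability. Mathematica Scandinavica **11**, 109–111 (1962)

[11] Donoho, D.L., Tanner, J.: Counting the faces of randomly-projected hypercubes and orthants, with applications. Discrete & Computational Geometry **43**(3), 522–541 (2010)

[12] Vershynin, R.: High-Dimensional Probability, 1st edn. Cambridge University Press, Cambridge (2018)

[13] Chen, Z., Dongarra, J.J.: Condition numbers of Gaussian random matrices. SIAM Journal on Matrix Analysis and Applications **27**(3), 603–620 (2005)

[14] Gärtner, B., Welzl, E.: A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry **25**(4), 569–590 (2001)

[15] Panconesi, A., Srinivasan, A.: Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. SIAM Journal on Computing **26**(2), 350–368 (1997)

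[16] Davies, L., Dümbgen, L.: Covariate selection based on a model-free approach to linear regression with exact probabilities. Preprint

[17] Bentkus, V.: A Lyapunov-type bound in $\mathbb R^d$. Theory of Probability and Its Applications **49**(2), 311–323 (2005)
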